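# PROBLEM-BY-PROBLEM EQUIVALENCE OF PROXIMAL CONTRACTION ALGORITHMS FOR MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In this paper, we compare algorithms on one fixed solvable variational inequality in a general form, with a monotone Lipschitz cost mapping on a Hilbert space. We treat a class containing the projection and contraction, proximal point, extragradient, Tseng, Popov and reflected methods, and inertial variants. The methods are unanchored, and their parameters stay in compact subsets of classical ranges. We prove that any two of them, started at the same point, have the same mean square residual over the first $n$ iterations, for every $n$, up to a factor depending only on the parameter bounds. If one of them converges strongly from every point, or at a power rate uniformly on bounded sets, then all of them do. We also identify the common rate. For $0<\theta<1$, the error is $O(k^{-\theta/(1-\theta)})$ uniformly on bounded sets if and only if an error bound with exponent $\theta$ holds along closed cycles in each bounded set.

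**Keywords:** *Variational inequalities; monotone; proximal operator; convergence rate; strong convergence; error bound.*

## 1. Introduction

Let $C$ be a closed convex subset of a real Hilbert space $\mathcal H$, let $f:\mathcal H\to\mathcal H$ be monotone and Lipschitz continuous, and let $g$ be convex. We study the problem

$$\text{Find } x^*\in C \text{ such that }\ \langle f(x^*),x-x^*\rangle+g(x)-g(x^*)\ge0\quad\forall x\in C. \tag{1}$$

Its methods of solution include the projection and contraction method [1], [2], the methods of Korpelevich [3], Popov [4] and Tseng [5], reflected methods [6], [7], and inertial methods [8]. Thang, Khoa and Tuyet [9] added a Halpern anchor to a proximal form of the projection and contraction step. They proved convergence in $\mathbb R^n$ to the solution nearest to the starting point, without a rate. Two questions lie behind their construction. On a given problem, is this step faster or slower than its competitors? On which problems is an anchor needed for convergence in norm?

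Earlier work answers these questions only in part. Viewing the methods as inexact proximal point methods [10], [11], [12] gives common upper bounds over a whole class of problems. The residual bound $O(k^{-1/2})$ is sharp over the class [13], but it does not compare two methods on one problem.

For one problem, the usual tool is an error bound with exponent $\theta\in(0,1)$. For averaged iterations it gives the rate $O(k^{-\theta/(2(1-\theta))})$ of Borwein, Li and Tam [14], extended to other moduli in [15]. In convex minimization, descent methods attain twice this exponent [16]. Every exponent between the two occurs (Example 1), so the error bound does not determine the rate.

We prove that the answers depend on the problem alone. This holds for the unanchored methods listed in Section 3, with steps bounded above and away from zero, whenever (1) has a solution.

- **The methods are equivalent (Theorem 1).** From a common starting point, their cumulative squared residuals agree up to a constant at every iteration. They share strong convergence from all starting points. In the worst case over a ball of starting points, they share power rates and the time needed to halve the error, up to constants and a fixed enlargement of the ball. The constants do not depend on the problem or the dimension.
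- **The common rate has an exact criterion (Theorem 2).** It is an error bound for cycles, and the usual error bound is its special case of period one.

Thus, within this class, no step rule and no admissible inertia improves the uniform convergence exponent on any problem.

Transferring convergence between the proximal point method and a differential inclusion is an idea of Passty and Güler; see [17], the survey [18], and [19] for forward steps. To our knowledge, those results require vanishing steps or a convex potential. With fixed steps that comparison fails already for a rotation. We compare with the flow of the Yosida approximation instead, and obtain a two-sided estimate that is uniform in time. As in Bénilan's integral solutions (see [18]), we test against all points of the graph of the operator. Theorem 2 is a nonlinear relative of the resolvent criteria for linear stability [20], [21].

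## 2. Preliminaries

Let $A$ be a maximal monotone operator on $\mathcal H$ with $S=A^{-1}(0)\neq\emptyset$. We fix $z\in S$ and write $B_R=\{x:\|x-z\|\le R\}$ and $D(x)=\operatorname{dist}(x,S)$. Standard facts on monotone operators can be found in [22].

**Definition 1.** The *resolvent*, the *Yosida approximation* and the *residual* of $A$ are
$$J=(I+A)^{-1},\qquad G=I-J,\qquad r(x)=\|G(x)\|.$$

One has $G(x)\in A(Jx)$ and $r(x)\le D(x)$, and both $J$ and $G$ are firmly nonexpansive. A *trajectory* is a solution of $u'=-G(u)$ on $[0,\infty)$.

**Lemma 1.** *Any two trajectories satisfy*
$$\|u(t)-\tilde u(t)\|^2+2\int_0^t\|G(u)-G(\tilde u)\|^2\le\|u(0)-\tilde u(0)\|^2 .$$
*The functions $D(u(t))$ and $r(u(t))$ are nonincreasing.*

*Proof.* Differentiate $\|u-\tilde u\|^2$ and use the firm nonexpansiveness of $G$. For the last claim, take first $\tilde u\equiv p\in S$, and then $\tilde u=u(\cdot+h)$ with $h\to0$. □

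**Definition 2.** Let $K\ge1$ be an integer. A sequence $\{x^k\}$ is a *$K$-sequence* if there are numbers $e_k\ge0$, $\gamma_k\in[1/K,K]$ and nonnegative functions
$$W_k(p)=\|x^k-p\|^2+b_k(p),\qquad p\in\mathcal H,$$
such that $e_0\le Kr(x^0)$ and, for every $k$,

$(C_1)$ $\|x^{k+1}-x^k\|\le Ke_k$, $|b_k(x^k)|\le Ke_k^2$, and $b_k$, $b_{k+1}$ are $Ke_k$-Lipschitz;

$(C_2)$ whenever $w\in A(p)$,
$$W_{k+1}(p)+\frac{e_k^2}{K}\le W_k(p)+2\gamma_k\langle w,p-x^k\rangle+Ke_k\|w\|.$$

A *$K$-algorithm* is a family of $K$-sequences containing at least one sequence from each starting point.

For $p\in S$ and $w=0$, condition $(C_2)$ is the usual contraction inequality, with $b_k$ carrying the memory of the method. A $K$-sequence is also a $K'$-sequence for $K'\ge K$. Below, $c$ denotes positive constants that depend only on $K$ and may change from line to line.

**Definition 3.** A *cycle in $B_R$* is a periodic sequence of pairs $(p^i,w^i)$ with $p^i\in B_R$ and $w^i\in A(p^i)$. Its *defects* are
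$$\xi^i=w^i+p^i-p^{i-1}.$$
Let $[\,\cdot\,]$ denote the root mean square of the norms over one period. The *cyclic error bound* with exponent $\theta\in(0,1]$ and constant $\kappa$ holds on $B_R$ if
$$[D(p)]\le\kappa\,[\xi]^\theta\quad\text{for every cycle in }B_R. \tag{2}$$

For period one, (2) is the usual error bound $D(p)\le\kappa\|w\|^\theta$.

## 3. Proximal Contraction Algorithms

We consider problem (1) under the following assumptions:

$(A_1)$ $f$ is monotone and $L$-Lipschitz continuous on $\mathcal H$, and $g$ is proper, convex and lower semicontinuous with $C\cap\operatorname{dom}g\ne\emptyset$;

$(A_2)$ problem (1) has a solution.

Dividing $f$ and $g$ by $L$, we assume that $L=1$. We also add the indicator function of $C$ to $g$, so that
$$\operatorname{prox}_{\lambda g}(x)=\operatorname*{argmin}_{y\in C}\Big\{\lambda g(y)+\tfrac12\|y-x\|^2\Big\}.$$
Then $A=f+\partial g$ is maximal monotone and $S$ is the solution set of (1). The method of [9] without its anchor is the following.

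**Algorithm:** Take $x^0\in\mathcal H$ and $\lambda_k\in[\underline\lambda,\bar\lambda]\subset(0,1)$.

*Step 1.* Compute $y^k=\operatorname{prox}_{\lambda_kg}(x^k-\lambda_kf(x^k))$ and $d^k=x^k-y^k-\lambda_k(f(x^k)-f(y^k))$.

*Step 2.* Put $x^{k+1}=x^k-\rho_kd^k$, where $\rho_k=\langle x^k-y^k,d^k\rangle/\|d^k\|^2$, or $\rho_k=1$ if $d^k=0$.

*Step 3.* Increase $k$ by one and repeat.

The residual $r$ is equivalent to the usual stopping quantity. For $0<\lambda\le1$ and $y=\operatorname{prox}_{\lambda g}(x-\lambda f(x))$,
$$\tfrac12\|x-y\|\le r(x)\le\tfrac3\lambda\|x-y\|. \tag{3}$$
Indeed, $p=Jx$ satisfies $p=\operatorname{prox}_{\lambda g}(p+\lambda G(x)-\lambda f(p))$, so that $\|y-p\|\le r(x)$. In the other direction, $v=(x-y)/\lambda-f(x)+f(y)\in A(y)$, and $r(x)\le r(y)+\|x-y\|\le\|v\|+\|x-y\|$.

We compare the Algorithm with the methods below, where $x^{-1}=y^{-1}=x^0$.

**(a)** *Relative-error proximal steps with inertia* [8], [10]. With $\bar x^k=x^k+\tau(x^k-x^{k-1})$,
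$$x^{k+1}=\bar x^k-\mu_kv^k,\qquad v^k\in A(y^k),\qquad\|x^{k+1}-y^k\|\le\sigma\|\bar x^k-y^k\|.$$
Here $\mu_k$ lies in a compact subset of $(0,\infty)$, $\sigma,\tau\in[0,1)$, and $\tau(1+\tau)<\frac{1-\sigma}{1+\sigma}(1-\tau)^2$.

**(b)** *The methods of Korpelevich and Popov* [3], [4]:
$$y^k=\operatorname{prox}_{\lambda_kg}(x^k-\lambda_kf(\bar y^k)),\qquad x^{k+1}=\operatorname{prox}_{\lambda_kg}(x^k-\lambda_kf(y^k)).$$
Here $\lambda_k\in[\underline\lambda,\bar\lambda]\subset(0,1)$, and either $\bar y^k=x^k$, or $\bar y^k=y^{k-1}$ and $\bar\lambda<1/3$.

**(c)** *The forward-reflected-backward method* [7], with $0<\lambda<1/2$:
$$x^{k+1}=\operatorname{prox}_{\lambda g}(x^k-2\lambda f(x^k)+\lambda f(x^{k-1})).$$

**(d)** *The reflected gradient method* [6], with $0<\lambda<\sqrt2-1$:
$$y^k=2x^k-x^{k-1},\qquad x^{k+1}=\operatorname{prox}_{\lambda g}(x^k-\lambda f(y^k)).$$

The proximal point method is (a) with $\sigma=\tau=0$. Since $d^k\in\lambda_kA(y^k)$ and $\|x^k-d^k-y^k\|\le\bar\lambda\|x^k-y^k\|$, Tseng's method $x^{k+1}=x^k-d^k$ is (a) with $\sigma=\bar\lambda$. So is the Algorithm, because $\rho_k$ minimizes $\|x^k-\rho d^k-y^k\|$ and lies in $[(1-\bar\lambda)/4,\,1/(1-\bar\lambda)]$. Taking these steps from $\bar x^k$ gives their inertial versions.

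**Lemma 2.** *The Algorithm and methods (a)–(d) generate $K$-sequences, with $K$ depending only on the stated parameters and parameter bounds.*

*Proof.* We use the known Lyapunov functions of these methods, including that of [23] for (d), and keep the terms containing $w$. Let $w\in A(p)$, $\varphi_k=\|x^k-p\|^2$, $\Delta_k=x^k-x^{k-1}$ and $\delta_k=\|\Delta_k\|$.

In each case $(C_1)$ can be read from the formulas for $b_k$ and $e_k$. A term $\langle w,p-y\rangle$ with $\|y-x^k\|=O(e_k)$ may be replaced by $\langle w,p-x^k\rangle$ at the cost $O(e_k\|w\|)$. When $b_0=0$, the bound on $e_0$ is automatic after enlarging $K$: condition $(C_2)$ at $(Jx^0,G(x^0))$ gives $e_0^2/K\le r(x^0)^2+Ke_0r(x^0)$.

If $x^+=x-\mu v$ with $v\in A(y)$, then expanding the squares and using monotonicity gives
$$\|x^+-p\|^2\le\|x-p\|^2+\|x^+-y\|^2-\|x-y\|^2+2\mu\langle w,p-y\rangle. \tag{4}$$

*Method (a).* Put $\chi=(1-\sigma)/(1+\sigma)$. We have
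$$\|\bar x^k-y^k\|^2-\|x^{k+1}-y^k\|^2\ge\chi\|x^{k+1}-\bar x^k\|^2\ge\chi(1-\tau)(\delta_{k+1}^2-\tau\delta_k^2)$$
and $\|\bar x^k-p\|^2=(1+\tau)\varphi_k-\tau\varphi_{k-1}+\tau(1+\tau)\delta_k^2$. Hence (4) yields
$$\varphi_{k+1}-\tau\varphi_k+\nu_1\delta_{k+1}^2\le\varphi_k-\tau\varphi_{k-1}+\nu_0\delta_k^2+2\mu_k\langle w,p-y^k\rangle,$$
where $\nu_1=\chi(1-\tau)$ and $\nu_0=\tau(1+\tau)+\tau\nu_1<\nu_1$. Take
$$W_k=\frac{\varphi_k-\tau\varphi_{k-1}+\frac12(\nu_0+\nu_1)\delta_k^2}{1-\tau},\qquad e_k^2=\delta_k^2+\delta_{k+1}^2,\qquad\gamma_k=\frac{\mu_k}{1-\tau}.$$
Then $W_k\ge0$, because $\varphi_k-\tau\varphi_{k-1}\ge-\frac{\tau}{1-\tau}\delta_k^2$ and $\nu_0\ge\frac\tau{1-\tau}$. Moreover, $(1-\sigma)\|\bar x^k-y^k\|\le\|x^{k+1}-\bar x^k\|$, so $\|y^k-x^k\|=O(e_k)$.

*Method (b).* Put $s_k=\|x^k-y^k\|$ and $\bar s_k=\|x^k-y^{k-1}\|$. The two proximal steps give
$$2\lambda_k\big(\langle f(y^k),x^{k+1}-p\rangle+g(x^{k+1})-g(p)\big)\le\varphi_k-\varphi_{k+1}-\delta_{k+1}^2,$$
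$$2\lambda_k\big(\langle f(\bar y^k),y^k-x^{k+1}\rangle+g(y^k)-g(x^{k+1})\big)\le\delta_{k+1}^2-\bar s_{k+1}^2-s_k^2.$$
Add them and use $\langle f(y^k),y^k-p\rangle+g(y^k)-g(p)\ge\langle w,y^k-p\rangle$. This gives
$$\varphi_{k+1}\le\varphi_k-s_k^2-\bar s_{k+1}^2+2\lambda_k\|\bar y^k-y^k\|\bar s_{k+1}+2\lambda_k\langle w,p-y^k\rangle.$$
If $\bar y^k=x^k$, take $b_k=0$ and $e_k^2=s_k^2+\bar s_{k+1}^2$. The decrease is at least $(1-\bar\lambda)e_k^2$. If $\bar y^k=y^{k-1}$, then $2\|\bar y^k-y^k\|\bar s_{k+1}\le s_k^2+\bar s_k^2+2\bar s_{k+1}^2$. Take $b_k=\bar s_k^2/3$ and $e_k^2=s_k^2+\bar s_k^2+\bar s_{k+1}^2$. The decrease is at least $(1/3-\bar\lambda)e_k^2$.

*Method (c).* The points $X^k=x^k-\lambda(f(x^k)-f(x^{k-1}))$ satisfy $X^k-X^{k+1}\in\lambda A(x^{k+1})$ and
$$\|X^k-x^{k+1}\|^2\ge\|X^k-x^k\|^2+\delta_{k+1}^2-\lambda(\delta_k^2+\delta_{k+1}^2).$$
Take $W_k=\|X^k-p\|^2-\|X^k-x^k\|^2+\delta_k^2/2\ge0$ and $e_k^2=\delta_k^2+\delta_{k+1}^2$. By (4),
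$$W_{k+1}+(\tfrac12-\lambda)e_k^2\le W_k+2\lambda\langle w,p-x^{k+1}\rangle.$$

*Method (d).* For $k\ge1$ put $\zeta_k=x^k-y^{k-1}=\Delta_k-\Delta_{k-1}$ and
$$q^k=-\Delta_k/\lambda-f(y^{k-1})\in\partial g(x^k),$$
$$P_k=-2\lambda\langle q^k+f(p),\Delta_k\rangle=2\delta_k^2+2\lambda\langle f(y^{k-1})-f(p),\Delta_k\rangle.$$
The monotonicity of $f$ and $\partial g$ gives, for $k\ge0$,
$$\varphi_{k+1}\le\varphi_k-\delta_{k+1}^2-2\lambda\langle f(y^k)-f(p),\zeta_{k+1}\rangle+2\lambda\langle w,p-x^{k+1}\rangle. \tag{5}$$
Let $k\ge1$. Since $\langle q^{k+1}-q^k,\Delta_{k+1}\rangle\ge0$,
$$-2\lambda\langle f(y^{k-1})-f(p),\zeta_{k+1}\rangle\le2\langle\Delta_k,\zeta_{k+1}\rangle+P_k-P_{k+1}.$$
Together with (5) and $y^k-y^{k-1}=\Delta_k+\zeta_k$, this gives
$$\varphi_{k+1}+P_{k+1}\le\varphi_k+P_k-\delta_k^2-\|\zeta_{k+1}\|^2+2\lambda(\delta_k+\|\zeta_k\|)\|\zeta_{k+1}\|+2\lambda\langle w,p-x^{k+1}\rangle.$$
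With $\nu=\sqrt2-1$, we have
$$2(\delta_k+\|\zeta_k\|)\|\zeta_{k+1}\|\le\delta_k^2/\nu+\|\zeta_k\|^2+\sqrt2\|\zeta_{k+1}\|^2.$$
Take $b_k=P_k+\nu\|\zeta_k\|^2$ and $e_k^2=\delta_k^2+\|\zeta_k\|^2+\|\zeta_{k+1}\|^2$. The decrease is at least $(\nu-\lambda)e_k^2$, and $W_k\ge0$ because $P_k\ge-\lambda\varphi_k-\lambda\|\zeta_k\|^2$.

For $k=0$, inequality (5) reads $\varphi_1+P_1\le\varphi_0+\delta_1^2+2\lambda\langle w,p-x^1\rangle$. We take $b_0=3\delta_1^2$ and $e_0=\delta_1$, which is at most $2r(x^0)$ by (3). □

The next three lemmas and both theorems hold for any maximal monotone $A$ with $S\neq\emptyset$.

**Lemma 3.** *Let $\{x^k\}$ be a $K$-sequence and $h_k=\inf_{p\in S}\sqrt{W_k(p)}$. Then*

(i) $\big|\sqrt{W_k(p)}-\|x^k-p\|\big|\le ce_k$ *for all $p$, and* $|h_k-D(x^k)|\le ce_k$;

(ii) $r(x^k)\le ce_k$;

(iii) *$\{h_k\}$ is nonincreasing, $h_0\le cD(x^0)$, and* $\sum_{j\ge k}e_j^2\le Kh_k^2$;

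(iv) $\|x^k-z\|\le c\|x^0-z\|$, *and* $\|x^l-x^k\|\le ch_k$ *for* $l\ge k$.

*Proof.* With $t=\|x^k-p\|$, condition $(C_1)$ gives $|W_k(p)-t^2|\le Ke_k(t+e_k)$. This implies (i).

The function $W_{k+1}-W_k$ is $4Ke_k$-Lipschitz, and its value at $x^k$ is at least $-Ke_k^2$. Hence $(C_2)$ at $(Jx^k,G(x^k))$ gives
$$2r(x^k)^2/K\le Ke_k^2+5Ke_kr(x^k),$$
which proves (ii).

For $p\in S$ we have $W_{k+1}(p)+e_k^2/K\le W_k(p)$. We also have $\sqrt{W_0(p)}\le c\|x^0-p\|$, by (i) and $e_0\le K\|x^0-p\|$. This proves (iii). Finally,
$$\|x^l-p\|\le\sqrt{W_l(p)}+ce_l\le c\sqrt{W_k(p)}\qquad(l\ge k,\ p\in S),$$
and (iv) follows. □

The following lemma is the main step. Its constants do not grow with the number of iterations, although the iteration maps need not be nonexpansive.

**Lemma 4.** *Let $\{x^j\}$ be a $K$-sequence, fix $k$, and let $u$ be the trajectory with $u(0)=x^k$. Put $t_l=\sum_{j=k}^{l-1}\gamma_j$ and $F(t)=\int_0^tr(u(s))^2ds$. Then, for $l\ge k$,*
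$$\sum_{j=k}^{l-1}e_j^2\le c\big(e_k^2+F(t_l)\big), \tag{6}$$
$$\|x^l-u(t_l)\|^2+F(t_l)\le c\sum_{j=k}^{l}e_j^2, \tag{7}$$
$$\|x^l-u(t_l)\|^2+e_l^2\le c\,(l-k+1)\,e_k^2. \tag{8}$$

*Proof.* Write $v=G(u)$, $u_j=u(t_j)$, $I_j=[t_j,t_{j+1}]$ and $\ell_j=\int_{I_j}\|v\|$. For $t\in I_j$, apply $(C_2)$ with
$$p=u(t)-v(t),\qquad w=v(t).$$
Since $\|p-u_{j+1}\|\le\ell_j+\|v(t)\|$ and $W_{j+1}-W_j$ is $4Ke_j$-Lipschitz, we get
$$(W_{j+1}-W_j)(u_{j+1})+\frac{e_j^2}K\le2\gamma_j\langle v(t),u(t)-x^j\rangle-2\gamma_j\|v(t)\|^2+Ke_j\big(5\|v(t)\|+4\ell_j\big).$$
We average this over $I_j$, whose length is $\gamma_j$. Because $u'=-v$,
$$2\int_{I_j}\langle v,u-x^j\rangle=\|u_j-x^j\|^2-\|u_{j+1}-x^j\|^2\le W_j(u_j)-W_j(u_{j+1})+Ke_j\ell_j.$$
Therefore
$$W_{j+1}(u_{j+1})+\frac{e_j^2}K+2\int_{I_j}\|v\|^2\le W_j(u_j)+10K^2e_j\ell_j.$$
Sum over $k\le j<l$ and put $E=\sum_{j=k}^{l-1}e_j^2$. From $\ell_j^2\le K\int_{I_j}\|v\|^2$ and $W_k(x^k)\le Ke_k^2$, we obtain
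$$W_l(u_l)+\frac EK+2F(t_l)\le Ke_k^2+10K^{5/2}\sqrt{E\,F(t_l)}.$$

By Young's inequality, the last term can be absorbed in two ways. Absorbing its $E$ part gives (6). Absorbing its $F$ part gives $W_l(u_l)+F(t_l)\le c(e_k^2+E)$, and (7) follows from Lemma 3 (i).

Finally, $F(t)\le t\,r(x^k)^2\le cte_k^2$. So (6), with $l+1$ in place of $l$, and (7) imply (8). □

**Lemma 5.** *Let $\{x^j\}$ and $\{\tilde x^m\}$ be $K$-sequences with $\tilde x^0=x^k$. Then, for all $m\ge0$ and $n\ge1$,*
$$h_{k+K^2m}\le D(\tilde x^m)+c\sqrt{m+1}\;e_k, \tag{9}$$
$$\sum_{j=k}^{k+n-1}e_j^2\le c\,(m+1)\,e_k^2+c\,n\,r(\tilde x^m)^2. \tag{10}$$

*Proof.* Tildes refer to the second sequence. Lemma 4 compares both sequences with the same trajectory $u$. Since $\tilde e_0\le Kr(x^k)\le ce_k$, inequality (8) gives
$$\|\tilde x^m-u(\tilde t_m)\|^2\le c(m+1)e_k^2. \tag{11}$$
For $l=k+K^2m$ we have $t_l\ge Km\ge\tilde t_m$. By Lemma 3 (i), (8) and Lemma 1,
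$$h_l\le D(u(t_l))+c\sqrt{m+1}\,e_k\le D(u(\tilde t_m))+c\sqrt{m+1}\,e_k.$$
With (11), this proves (9).

Next apply Lemma 1 to $u(\tilde t_m+\cdot)$ and the trajectory starting at $\tilde x^m$. For every $t\ge0$, it gives
$$F(t)\le F(\tilde t_m+t)\le\tilde t_m\,r(x^k)^2+\|u(\tilde t_m)-\tilde x^m\|^2+2t\,r(\tilde x^m)^2.$$
Now (10) follows from (6) and (11). □

For a $K$-algorithm $M$, we define two worst-case counts over its sequences starting in $B_R$:

- $N_M(\varepsilon,R)$ is the supremum of the first index $k$ with $r(x^k)\le\varepsilon$.
- $T_M(R)$ is the least integer $T\ge1$ such that each sequence has $D(x^m)\le D(x^0)/2$ for some $m\le T$. It is $\infty$ if there is no such integer.

**Theorem 1.** *Let $M$ and $M'$ be $K$-algorithms for the same operator $A$, for example any two methods of Lemma 2 under $(A_1)$–$(A_2)$. There is a constant $c$, depending only on $K$, with the following properties.*

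(i) *If $\{x^k\}\in M$ and $\{\tilde x^k\}\in M'$ have the same starting point, then*
$$\frac1c\sum_{k=0}^nr(\tilde x^k)^2\le\sum_{k=0}^nr(x^k)^2\le c\sum_{k=0}^nr(\tilde x^k)^2\qquad\forall n\ge0.$$

(ii) *For all $\varepsilon,R>0$,*
$$N_M(\varepsilon,R)\le c\sum_{i\ge0}N_{M'}(2^i\varepsilon/c,\;cR).$$

(iii) *Let $\psi>0$ be nonincreasing on $[0,\infty)$, with $\psi(t)\le\Gamma\psi(2t+1)$ for all $t$. Suppose that $D(\tilde x^k)\le\psi(k)$ for all $k$ and all sequences of $M'$ starting in $B_{cR}$. Then every sequence of $M$ starting in $B_R$ converges to some $x^\infty\in S$, and*
$$\|x^k-x^\infty\|\le c'\psi(k),$$
*where $c'$ depends only on $K$ and $\Gamma$.*

(iv) *If $T=T_{M'}(cR)<\infty$, then every sequence of $M$ starting in $B_R$ converges to some $x^\infty\in S$, and*
$$\|x^k-x^\infty\|\le c\,2^{-k/(cT)}D(x^0).$$
*Moreover, $T_M(R)\le cT_{M'}(cR)$.*

(v) *If all sequences of $M'$ converge strongly, then all sequences of $M$ converge strongly to points of $S$.*

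*Proof.* By Lemma 3, a $K$-sequence starting in $B_R$ stays in $B_{cR}$. Also $r(x^k)\to0$, so any strong limit lies in $S$.

(i) We first show that every $K$-sequence satisfies
$$\sum_{k=0}^ne_k^2\le c\sum_{k=0}^nr(x^k)^2. \tag{12}$$
By (6), there is $c_1=c_1(K)$ such that
$$\sum_{j=k}^{k+q-1}e_j^2\le c_1\big(e_k^2+q\,r(x^k)^2\big)\qquad(k\ge0,\ q\ge1).$$
Fix $q=\lceil2c_1\rceil$ and sum over $0\le k\le n$. Each index $j\in[q,n]$ is counted $q$ times, so
$$\sum_{j=q}^ne_j^2\le\frac12\sum_{k=0}^ne_k^2+c_1\sum_{k=0}^nr(x^k)^2.$$
The case $k=0$ gives $\sum_{j<q}e_j^2\le c\,r(x^0)^2$, and (12) follows.

Now let $n\ge1$, and let $u$ start at the common starting point. The function $F$ is concave and nondecreasing, with $F(0)=0$. Since $t_{n+1}\le2K^2\tilde t_n$, we have $F(t_{n+1})\le2K^2F(\tilde t_n)$. Lemma 3 (ii), (6), (7) and (12) then give
$$\sum_{k=0}^nr(x^k)^2\le c\big(r(x^0)^2+F(\tilde t_n)\big)\le c\sum_{k=0}^n\tilde e_k^2\le c\sum_{k=0}^nr(\tilde x^k)^2.$$
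The reverse inequality follows by symmetry.

(ii) Take a sequence of $M$ starting in $B_R$, and let $c_0$ be the constant of Lemma 3 (ii). Put $\eta_i=2^i\varepsilon/c_0$, and let $k_i$ be the first index with $e_{k_i}\le\eta_i$. Then $r(x^{k_0})\le\varepsilon$, and $k_i=0$ for large $i$.

Suppose that $n=k_i-k_{i+1}\ge1$. Put $N_i=N_{M'}(\eta_i/c_2,cR)$, where $c_2\ge K$ is chosen below. Start $M'$ at $x^{k_{i+1}}$ and take $m\le N_i$ with $r(\tilde x^m)\le\eta_i/c_2$. Since $e_j>\eta_i$ for $j<k_i$, inequality (10) gives
$$n\eta_i^2\le4c(m+1)\eta_i^2+cn\eta_i^2/c_2^2.$$
Choosing $c_2^2\ge2c$, we get $n\le8c(N_i+1)$. Moreover $N_i\ge1$, because $r(x^0)\ge e_0/K>\eta_i/c_2$. Thus $k_i-k_{i+1}\le16cN_i$, and summing over $i$ proves (ii).

(iii) Let $Q\ge K^2$ be an integer, and put $k_i=4^iQ$ and $\psi_i=\psi(4^i-1)$. By Lemma 3 (iii), some $j\in[k_i,2k_i)$ has $e_j^2\le Kh_{k_i}^2/k_i$. Start $M'$ at $x^j$ and use (9) with $m=4^i-1$. Since $j+K^2m\le k_{i+1}$,
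$$h_{k_{i+1}}\le\psi_i+cQ^{-1/2}h_{k_i}.$$
Choose $Q$ so that $cQ^{-1/2}\le1/(2\Gamma^2)$. As $\psi_i\le\Gamma^2\psi_{i+1}$, it follows that
$$\frac{h_{k_{i+1}}}{\psi_{i+1}}\le\Gamma^2+\frac12\,\frac{h_{k_i}}{\psi_i}.$$
Also $h_0\le cD(x^0)\le c\psi(0)$, so these ratios are bounded in terms of $K$ and $\Gamma$. The monotonicity of $h_k$ and the condition on $\psi$ give $h_k\le c'\psi(k)$ for all $k$.

If $\psi(k)\to0$, Lemma 3 (iv) completes the proof. This is the case of a rate of convergence, and the assertions about $x^\infty$ in (iii) require it. If $\psi$ does not tend to zero, we obtain only $\sup_{l\ge k}\|x^l-x^k\|\le c'\psi(k)$, and convergence is not claimed.

(iv) Let $Q$ be a positive integer. For each $k$, some $j\in[k,k+QT)$ has $e_j^2\le Kh_k^2/(QT)$. Start $M'$ at $x^j$ and take $m\le T$ with
$$D(\tilde x^m)\le\tfrac12D(x^j)\le\tfrac12h_k+ce_j.$$
By (9),
$$h_{k+(Q+K^2)T}\le\big(\tfrac12+cQ^{-1/2}\big)h_k\le\tfrac34h_k$$
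for a suitable $Q=Q(K)$. Both claims now follow from Lemma 3 (iii) and (iv).

(v) Let $\{x^j\}\in M$ and $E_k=\sum_{j\ge k}e_j^2$, so that $E_k\to0$. Fix $k$. Start a trajectory $u$ and a sequence $\{\tilde x^m\}\in M'$ at $x^k$, and let $\tilde x^\infty$ be the limit of the latter. By (7),
$$\sup_{l\ge k}\|x^l-u(t_l)\|^2+F(\infty)\le cE_k.$$
Applying (6) and then (7) to $\{\tilde x^m\}$, we get $\sum_m\tilde e_m^2\le cE_k$ and $\sup_m\|\tilde x^m-u(\tilde t_m)\|^2\le cE_k$.

Each $t_l$ is within $K$ of some $\tilde t_m$, with $m\to\infty$ as $l\to\infty$, and $\|u'\|\le ce_k$. Hence
$$\limsup_{l\to\infty}\|x^l-\tilde x^\infty\|\le c\sqrt{E_k}.$$
Since $k$ is arbitrary, $\{x^l\}$ is a Cauchy sequence. □

**Remark 1.** As noted in its proof, part (iii) is to be read with $\psi(t)\to0$; it covers all power rates $\psi(t)=a(t+1)^{-\beta}$ with $\beta>0$. The family $M'$ may use the best admissible parameters for each starting point.

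In (ii), the terms with $2^i\varepsilon\ge c^2R$ vanish. So at most a logarithmic factor is lost, and only a constant is lost for bounds $O(\varepsilon^{-q})$ with $q>0$. The logarithm cannot always be removed. For $C=\{0\}$, the proximal point method needs one step, while its relaxation $x^{k+1}=x^k/2$ needs about $\log_2(R/\varepsilon)$ steps.

We now identify the common rate.

**Theorem 2.** *Let $M$ be any $K$-algorithm for $A$.*

(i) *Let $0<\theta<1$ and $\beta=\theta/(1-\theta)$. The following statements are equivalent:*

- *for every $R$, the cyclic error bound with exponent $\theta$ holds on $B_R$ with some constant;*
- *for every $R$ there is $a$ such that all sequences of $M$ starting in $B_R$ converge strongly, with $\|x^k-x^\infty\|\le a(k+1)^{-\beta}$.*

(ii) *Let $\kappa(R)\in[0,\infty]$ be the least constant in (2) for $\theta=1$. Then*
$$\kappa(R/c)/c\le T_M(R)\le c\,\big(1+\kappa(cR)\big).$$

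*Proof.* By Theorem 1 (iii) and (iv), it is enough to treat the proximal point method $x^k=J^kx^0$ and to measure its error by $D(x^k)$.

*From the error bound to the rate.* Let $x^0\in B_R$, $\delta=D(x^0)>0$ and $q=P_S(x^0)\in B_R$. Suppose that $D(x^{2m})>\delta/2$ for some $m\ge1$. We build a cycle that leaves $q$, catches up with the orbit, follows it, and returns to $q$.

Put $y^0=q$. For $1\le i\le3m$, let $p^i=Jy^{i-1}$. Obtain $y^i$ by moving from $p^i$ a distance $\delta/m$ towards a target, stopping if the target is reached. The target is $x^i$ for $i\le2m$ and $q$ for $i>2m$. All these points lie in $B_R$.

Since $J$ is nonexpansive,
$$\|y^i-x^i\|\le\max\{\delta-i\delta/m,\,0\}\qquad(i\le2m).$$
Hence $p^i=x^i$ for $m<i\le2m$, and $y^{2m}=x^{2m}$. In the same way, $\|x^{2m}-q\|\le\delta$ implies $y^{3m}=q=y^0$.

With $w^i=y^{i-1}-p^i\in A(p^i)$, we obtain a cycle of period $3m$. Its defects $\xi^i=y^{i-1}-p^{i-1}$ have norm at most $\delta/m$, and a third of its points satisfy $D(p^i)>\delta/2$. Thus (2) gives $\delta/4<\kappa(\delta/m)^\theta$. Consequently, the distance $\delta$ is halved within
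$$2+2(4\kappa)^{1/\theta}\delta^{1-1/\theta}$$
steps. For $\theta=1$ this number is $2+8\kappa$. For $\theta<1$, summing over the levels $\delta\in(2^{-i-1}R,2^{-i}R]$ gives $D(x^k)=O(k^{-\beta})$ uniformly on $B_R$.

*From the rate to the error bound.* Every cycle satisfies $p^i=J(p^{i-1}+\xi^i)$. Hence $\|p^i-J^lp^{i-l}\|\le\sum_{j=0}^{l-1}\|\xi^{i-j}\|$, and Minkowski's inequality gives
$$[D(p)]\le[D(J^lp)]+l\,[\xi]\qquad\forall l\ge1. \tag{13}$$
If $J^l$ halves the distance on $B_R$, then $[D(p)]\le2l[\xi]$. This completes (ii).

Suppose finally that $D(J^lx)\le al^{-\beta}$ on $B_R$. For $0<[\xi]\le1$, take $l=\lceil[\xi]^{\theta-1}\rceil$ in (13) to get $[D(p)]\le(a+2)[\xi]^\theta$. For $[\xi]=0$, let $l\to\infty$. For $[\xi]>1$, use $[D(p)]\le R$. □

**Corollary 1.** *Assume $(A_1)$–$(A_2)$ with $L=1$, and let $M$ be any method of Lemma 2.*

(i) *If $f$ is odd, $g$ is even and $C=-C$, then $M$ converges strongly without an anchor.*

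(ii) *There is a single problem with $C=\mathcal H=\ell^2$ and $g=0$ on which every such $M$ fails to converge strongly from some starting point.*

(iii) *If $f$ is a gradient, then $N_M(\varepsilon,R)\le cR/\varepsilon$. In this case the usual error bound with exponent $\theta<1$ on bounded sets is equivalent to the rate $O(k^{-\theta/(1-\theta)})$ for $M$, uniformly on bounded sets.*

(iv) *If $C=\mathcal H$, $g=0$, and $f$ is linear and invertible, then $\kappa/c\le T_M(R)\le c\kappa$, where*
$$\kappa=\max_{\omega\in\mathbb C,\ |\omega|=1}\big\|(f+(1-\omega)I)^{-1}\big\|.$$

*Proof.* (i) The iterates of an odd firmly nonexpansive mapping on a Hilbert space converge strongly [24]. Apply this to $J$ and use Theorem 1 (v).

(ii) Güler [17] constructed a proper, convex, lower semicontinuous function $\phi$ on $\ell^2$, with minimizers, such that some orbit of $\operatorname{prox}_\phi$ does not converge strongly. The iteration of $U=\frac12(I+\operatorname{prox}_{2\phi})$ is of type (a) for $\partial\phi$, with $\sigma=1/2$. By Theorem 1 (v), it also has such an orbit. Now $U$ is the resolvent of $f=I-\operatorname{prox}_\phi$. A second application of Theorem 1 (v), to $A=f$, proves the claim.

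(iii) Here $A$ is a subdifferential, so $r(J^kx)\le D(x)/(k+1)$ by [17], and Theorem 1 (ii) applies. On a cycle, cyclic monotonicity gives $\sum_i\langle w^i,p^i-p^{i-1}\rangle\ge0$, whence $[w]\le[\xi]$. By Jensen's inequality, the usual error bound therefore implies (2). We conclude by Theorem 2 (i).

(iv) The discrete Fourier transform over one period turns the definition of the defects into $\hat\xi=(f+(1-\omega)I)\hat p$, where $\omega$ is a root of unity. By Parseval's identity and the density of these roots, $\kappa$ is the least constant in (2) for $\theta=1$. Since $\kappa\ge\|f^{-1}\|\ge1$, Theorem 2 (ii) gives the result. □

**Example 1.** Cycles of period one do not suffice in Theorem 2. Regard $\ell^2(\mathbb C)$ as a real Hilbert space. For $s>0$ and $1\le a\le2$, take $g=0$ on $C$, where
$$C=\Big\{x:\sum_nn^{2s}|x_n|^2\le1\Big\},\qquad f(x)_n=\tfrac12(n^{-a}+\mathrm in^{-1})x_n.$$
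Then $S=\{0\}$. The set $C$ is invariant under rotation of each coordinate, so $w\in A(p)$ implies $|w_n|\ge|p_n|/(2n)$. By Hölder's inequality, $\|p\|\le(2\|w\|)^\theta$ with $\theta=s/(1+s)$. The endpoints of the axes of $C$ show that this exponent is the best one, for every $a$.

On the other hand, $J$ maps $\mathcal H$ into $C$ and equals $(I+f)^{-1}$ on $C$. Hence
$$\sup_{x\in C}\|J^kx\|=\sup_n\,n^{-s}\big|1+\tfrac12(n^{-a}+\mathrm in^{-1})\big|^{-k}\asymp k^{-s/a}.$$
By Theorem 1 (iii), $s/a$ is the exact uniform convergence exponent of every method of Lemma 2. As $a$ varies, it fills the interval from $\theta/(2(1-\theta))$ to $\theta/(1-\theta)$.

## 4. Conclusions

We proved that, on each solvable variational inequality with a monotone Lipschitz cost mapping, the proximal contraction step of [9] is equivalent to the proximal point method and to the other methods of Lemma 2. Within this class, the need for an anchor to obtain strong convergence is a property of the problem. So is the uniform power rate of convergence, which the cyclic error bound determines exactly.

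The results assume a fixed inner product and steps bounded above and away from zero. For residuals, they concern mean squares and first hitting times, and make no claim about the last iterate. Anchored methods lie outside the class and can have better worst-case residuals [25].
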